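\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\tr}{tr}

\title[Optimal Euclidean representation]{The Optimal Dimension of the Euclidean Representation for Partial Distance Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partial distance correlation is defined by projections in the Hilbert space of $\mathcal U$-centered $n\times n$ matrices. Its interpretation rests on a theorem of Sz\'ekely and Rizzo, by which each such matrix comes from $n$ points in dimension at most $n-2$. We find the optimal dimension: it is $n-3$ for every $n\ge5$. An open set of matrices requires this dimension, and so do certain projections computed from univariate data. For most matrices the saving is unbounded. If a matrix is drawn uniformly from the unit sphere of the Hilbert space, then with probability tending to one its least dimension is $n-\Theta(n^{1/7})$.
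\end{abstract}

\keywords{partial distance correlation, dissimilarity, multidimensional scaling, additive constant, random matrix}

\maketitle

\section{Introduction}

Distance covariance \cite{srb07} measures the dependence of two random vectors through the distances between observations. Sz\'ekely and Rizzo \cite{sr14} wrote an unbiased estimator of its square as an inner product in a Hilbert space $\mathscr H_n$ of $\mathcal U$-centered matrices, and defined partial distance correlation by orthogonal projection in that space. A projection does not come with a sample attached. Their representation theorem \cite[Theorem 2]{sr14} supplies one: each $H\in\mathscr H_n$ is the $\mathcal U$-centered distance matrix of $n$ points in $\mathbb R^{n-2}$. The same theorem carries distance correlation over to non-Euclidean dissimilarities.

This paper asks how many dimensions are really needed. Let $p(H)$ be the least dimension in which $H$ can be represented. Theorem \ref{T:worst} states that
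\begin{equation}\label{e:main1}
\max_{H\in\mathscr H_n}p(H)=n-3,\qquad n\ge5 .
\end{equation}
Theorem \ref{T:typical} states that if $H$ is uniform on the unit sphere of $\mathscr H_n$, then with probability tending to one
\begin{equation}\label{e:main2}
n-Cn^{1/7}\le p(H)\le n-cn^{1/7},
\end{equation}
where $c,C>0$ are absolute constants.

The bound $n-2$ comes from the additive constant problem of multidimensional scaling, solved by Lingoes \cite{lingoes} for squared dissimilarities and by Cailliez \cite{cailliez} for the dissimilarities themselves. However, $\mathcal U$-centering removes more than a constant. It removes every term of the form $a_i+a_j$; see Zhang \cite{zhang} for a recent treatment. Such terms were studied by Le Calv\'e \cite{lecalve}, and Beninel, Qannari and Qannari \cite{bqq} proposed adding them to a dissimilarity to make it Euclidean. To our knowledge, $n-2$ has remained the best general bound on $p(H)$.

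The extra parameters do not automatically lower the dimension. Decreasing a single constant makes one eigenvalue of a Gram matrix vanish. We need two eigenvalues to vanish together while the others stay nonnegative, and for $n=4$ this can be impossible. Our solution is to send two suitably chosen points far away in opposite directions. The other $n-2$ points are then flattened, and placed so that the two remote points lie in the same flat. The matching lower bound is a stable form of the classical fact that at most $p+2$ spheres in $\mathbb R^p$ can be mutually externally tangent (see \cite{glmwy}).

The exponent $1/7$ has a different source. Saving $k$ dimensions means bringing together $k$ extreme eigenvalues of a Wigner matrix, whose spread is of order $n^{-1/6}k^{2/3}$. We show that the available perturbations can move $k$ eigenvalues by order $k^{-1/2}$ on average, and the two quantities agree at $k=n^{1/7}$. Related questions about extreme eigenvalues under diagonal perturbation arise for vector spin glasses, where physical arguments lead to the exponent $2/5$ \cite{hastings,am}.

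Section \ref{S2} collects background. Section \ref{S3} proves (\ref{e:main1}) and Section \ref{S4} proves (\ref{e:main2}). Section \ref{S5} gives examples and Section \ref{S6} a summary. The auxiliary statements are proved in Appendix \ref{App}.

\section{Background}\label{S2}

\subsection{Notation}
For vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meaning. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The vector of ones is $\one$, the entrywise product is $\circ$, and $\preceq$ is the positive semidefinite (p.s.d.) order. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{$\mathcal U$-centering and Euclidean matrices}
Let $n\ge4$, and let $\mathscr S_n$ be the space of real symmetric $n\times n$ matrices with zero diagonal. The $\mathcal U$-centered version $\widetilde D\in\mathscr S_n$ of $D\in\mathscr S_n$ has entries
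\[
\widetilde D_{ij}=d_{ij}-\frac{d_{i.}+d_{j.}}{n-2}+\frac{d_{..}}{(n-1)(n-2)},\qquad i\ne j,
\]
where a dot denotes summation. The space $\mathscr H_n=\{\widetilde D:D\in\mathscr S_n\}$ carries the inner product $(H\cdot H')=\sum_{i\ne j}h_{ij}h'_{ij}/\{n(n-3)\}$. This is the space of \cite{sr14}, since Euclidean distance matrices span $\mathscr S_n$.

\begin{Definition}
For $H\in\mathscr H_n$, $p(H)$ is the least $p$ for which there are $v_1,\dots,v_n\in\mathbb R^p$ whose distance matrix $D=(|v_i-v_j|)$ satisfies $\widetilde D=H$.
\end{Definition}

Clearly $p(tH)=p(H)$ for $t>0$. Call a matrix in $\mathscr S_n$ \emph{additive} if its off-diagonal entries are $a_i+a_j$ for some $a\in\mathbb R^n$. The matrix $D-\widetilde D$ is additive. The rows of $\widetilde D$ sum to zero, so $\widetilde D$ is orthogonal to all additive matrices. Hence $\mathcal U$-centering is the orthogonal projection whose kernel consists of the additive matrices (cf.\ \cite[Corollary 2.3]{zhang}). In particular, for $D,W\in\mathscr S_n$, we have $\widetilde D=\widetilde W$ if and only if, for some $a\in\mathbb R^n$,
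\begin{equation}\label{e:add}
d_{ij}=W_{ij}+a_i+a_j,\qquad i\ne j.
\end{equation}

We use two results of Schoenberg \cite{sch35,sch37}. First, a matrix $D\in\mathscr S_n$ with nonnegative entries is the distance matrix of points in $\mathbb R^p$ if and only if the quadratic form
\[
K(x)=-\tfrac12\sum_{i,j}d_{ij}^2x_ix_j,\qquad x\in\one^\perp,
\]
is p.s.d.\ of rank at most $p$. Second, a Euclidean $D$ satisfies $x^TDx\le0$ on $\one^\perp$. Expanding $(d_{ij}+s)^2$ then shows that $D$ stays Euclidean when a constant $s\ge0$ is added off the diagonal.

For $D$ as in (\ref{e:add}), the form $K$ is
\begin{equation}\label{e:K}
K_a(x)=2|a\circ x|^2-(a^Tx)^2-2(a\circ x)^TWx-\tfrac12x^T(W\circ W)x,\qquad x\in\one^\perp .
\end{equation}

\section{Representation in $n-3$ dimensions}\label{S3}

Let $n\ge5$. Since $p(0)=0$, we fix a nonzero $H=(h_{ij})\in\mathscr H_n$.

\subsection{Choice of the two remote points}
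For disjoint pairs $\{i,j\}$ and $\{k,l\}$ put
\[
\Delta(ij;kl)=\max(h_{ik}+h_{jl},\,h_{il}+h_{jk})-h_{ij}-h_{kl}.
\]
This quantity is symmetric in the two pairs, and it does not change when an additive matrix is added to $H$.

\begin{Lemma}\label{L:pairs}
There is a pair $e$, and there are pairs $f,g$, each disjoint from $e$, such that $\Delta(e;f)\le0<\Delta(e;g)$.
\end{Lemma}

The proof, which needs $n\ge5$, is in Appendix \ref{A:pairs}.

Relabel so that $e=\{n-1,n\}$ and $f=\{1,2\}$, and write $g=\{s,t\}$. Add to $H$ the additive matrix with parameters $-h_{n-1,n}/2$ at the last two indices and $(h_{n-1,n}-h_{j,n-1}-h_{jn})/2$ at each $j\le n-2$. Keeping the notation $h_{ij}$ for the new entries, we have, for some real numbers $\theta_j$,
\[
h_{n-1,n}=0,\qquad h_{j,n-1}=\theta_j,\qquad h_{jn}=-\theta_j\qquad(j\le n-2).
\]
Now $\Delta(e;jk)=|\theta_j-\theta_k|-h_{jk}$. Thus there is $r_0>0$ such that
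\begin{equation}\label{e:signs}
h_{12}\ge|\theta_1-\theta_2|,\qquad h_{st}+2r_0<|\theta_s-\theta_t| .
\end{equation}
Our task is to find points of $\mathbb R^{n-3}$ with distances of the form $h_{ij}+a_i+a_j$.

\subsection{Construction of the sample}
In this subsection $j,k\le n-2$. Given $\varepsilon>0$, $r\ge r_0$ and real $b_2,\dots,b_{n-2}$, put $b_1=0$, $L=\varepsilon^{-2}$, and
\[
a_j=r+\varepsilon b_j,\qquad z_j=\theta_j\Bigl(1+\frac{a_j}L\Bigr),\qquad
R_j=(2La_j+a_j^2)\Bigl(1-\frac{\theta_j^2}{L^2}\Bigr).
\]
The two remote points will lie on an axis at $\mp L$. Point $j$ will have coordinate $z_j$ along the axis and squared distance $R_j$ from it. These values are chosen because, by direct expansion,
\begin{equation}\label{e:foci}
(z_j\pm L)^2+R_j=(L+a_j\pm\theta_j)^2 .
\end{equation}
For $j\ne k$ let
\[
d_{jk}=h_{jk}+a_j+a_k,\qquad E_{jk}=d_{jk}^2-(z_j-z_k)^2,
\]
and let $E_{jj}=0$. The $E_{jk}$ are the squared distances required perpendicular to the axis. Define the matrix $G$ of order $n-3$ by
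\[
G_{jk}=\tfrac12(E_{1j}+E_{1k}-E_{jk}),\qquad 2\le j,k\le n-2 .
\]

The entries of $G$ are polynomials in $(\varepsilon,r,b)$. At $\varepsilon=0$ we obtain a matrix $G^0(r)$ that does not depend on $b$. By (\ref{e:signs}),
\[
G^0_{22}(r)=(h_{12}+2r)^2-(\theta_1-\theta_2)^2>0 .
\]
Also $G^0(r)/r^2\to2(I+\one\one^T)$ as $r\to\infty$. Fix $r_1>r_0$ such that $G^0(r_1)$ is positive definite and all $h_{jk}+2r_1$ are positive.

We determine $b$ from the equations
\begin{equation}\label{e:system}
R_j-R_1=2\sqrt{R_1/G_{22}}\;G_{2j}+G_{jj},\qquad 2\le j\le n-2 .
\end{equation}
Multiply them by $\varepsilon$. Both $\varepsilon(R_j-R_1)$ and $\varepsilon^2R_1$ are polynomials in $(\varepsilon,r,b)$, with values $2b_j$ and $2r$ at $\varepsilon=0$. The multiplied system therefore extends smoothly to $\varepsilon=0$, where it reads
\[
2b_j=2\sqrt{2r/G^0_{22}(r)}\;G^0_{2j}(r).
\]
This system has a unique solution, and its Jacobian in $b$ is $2I$. By the implicit function theorem and compactness of $[r_0,r_1]$, the solution extends to a continuous solution $b(\varepsilon,r)$ on $[0,\varepsilon_0]\times[r_0,r_1]$, for some $\varepsilon_0>0$.

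Substitute this solution. Call $r$ \emph{regular} if $G$ is positive definite and $d_{jk}>0$ for all $j\ne k$. By continuity and (\ref{e:signs}), we can fix $\varepsilon>0$ so small that
\begin{enumerate}
\item[(a)] $R_1>0$, $G_{22}>0$ and $L+a_j>|\theta_j|$ for all $j$ and all $r\in[r_0,r_1]$;
\item[(b)] $r_1$ is regular;
\item[(c)] $d_{st}<|z_s-z_t|$ at $r=r_0$.
\end{enumerate}
If $G$ is positive definite, then $E_{jk}>0$ for $j\neq k$, because $E_{1k}=G_{kk}$ and $E_{jk}=G_{jj}+G_{kk}-2G_{jk}$ for $j,k\ge2$. Hence $r_0$ is not regular, by (c).

The regular values form a relatively open subset of $[r_0,r_1]$, so there is a largest nonregular value $r_*<r_1$. At $r_*$ the matrix $G$ is p.s.d.\ and all $d_{jk}\ge0$. Moreover $G$ is singular. Otherwise all $E_{jk}$ with $j\ne k$ would be positive, no $d_{jk}$ would vanish, and $r_*$ would be regular.

Take $r=r_*$. Then $G$ is the Gram matrix of vectors $\xi_2,\dots,\xi_{n-2}\in\mathbb R^{n-4}$, and $\xi_2\ne0$ by (a). Put $\xi_1=0$ and
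\[
y_j=\xi_j+\sqrt{R_1}\,\xi_2/|\xi_2| .
\]
Then $|y_j-y_k|^2=E_{jk}$, and (\ref{e:system}) says that $|y_j|^2=R_j$. Define points of $\mathbb R\times\mathbb R^{n-4}$ by
\[
v_j=(z_j,y_j)\quad(j\le n-2),\qquad v_{n-1}=(-L,0),\qquad v_n=(L,0).
\]
We have $|v_j-v_k|=d_{jk}$ and $|v_{n-1}-v_n|=2L$. By (\ref{e:foci}) and (a),
\[
|v_j-v_{n-1}|=\theta_j+a_j+L,\qquad |v_j-v_n|=-\theta_j+a_j+L .
\]
With $a_{n-1}=a_n=L$, all distances have the required form. Hence $p(H)\le n-3$.

\subsection{Optimality}
Let $T\in\mathscr S_n$ have $T_{12}=T_{21}=1$ and all other entries zero, and let $H_0=\widetilde T$.

\begin{Proposition}\label{P:lower}
If $n\ge5$, $H\in\mathscr H_n$ and $\sum_{i<j}(H-H_0)_{ij}^2\le50^{-2}$, then $p(H)\ge n-3$.
\end{Proposition}

The proof is in Appendix \ref{A:lower}. Since $\mathcal U$-centering is an orthogonal projection, $\sum_{i<j}(H_0)_{ij}^2\le1$. Together with the construction, this gives our first theorem.

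\begin{thm}\label{T:worst}
Let $n\ge5$. Every $H\in\mathscr H_n$ is the $\mathcal U$-centered distance matrix of $n$ points in $\mathbb R^{n-3}$. The dimension cannot be lowered: $p(H)=n-3$ whenever $\|H-H_0\|_F\le\|H_0\|_F/50$.
\end{thm}

\begin{remark}
For $n=4$ the bound $n-2$ is sharp. For four collinear points, the two largest of the sums $d_{12}+d_{34}$, $d_{13}+d_{24}$, $d_{14}+d_{23}$ are equal. An additive matrix shifts the three sums equally, and the sums for $T$ are $1,0,0$. Hence $p(H_0)=2$.
\end{remark}

\section{The dimension of a typical matrix}\label{S4}

Let $W\in\mathscr S_n$ have independent standard normal entries above the diagonal. Its orthogonal projection $\widetilde W$ is an isotropic Gaussian element of $\mathscr H_n$, so its direction is uniform. It suffices to study $p(\widetilde W)$. Throughout this section $n$ is large.

\subsection{Reduction to a diagonal perturbation}
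Let $Q\in\mathscr S_n$ have off-diagonal entries $W_{ij}^2-1$, and put
\[
\alpha=2\sqrt n+n^{-1/7},\qquad M=\alpha I-W-\frac{Q}{4\alpha},\qquad \En(x)=x^TMx .
\]
Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M$. For $\tau\in\mathbb R$ and $w\perp\one$, let $q_{\tau,w}$ be the form $K_a/(2\alpha)$ on $\one^\perp$, with $a=(\alpha+\tau)\one+w$. Write $b=\tau\one+w$. By (\ref{e:K}) and $W\circ W=Q+\one\one^T-I$, for unit $x\perp\one$,
\begin{align}\label{e:q}
q_{\tau,w}(x)={}&\En(x)+\tau+\sum_iw_ix_i^2-\frac{(w^Tx)^2}{2\alpha}\\
&+\frac1\alpha\Bigl\{(b\circ x)^T(\alpha I-W)x+|b\circ x|^2+\frac14\Bigr\}.\notag
\end{align}
Call $w$ \emph{admissible} if $w\perp\one$, $|w|^2\le10^4n$ and $\|w\|_\infty\le2n^{3/7}$. The next lemma contains all the probability that we need.

\begin{Lemma}\label{L:random}
With probability tending to one, there are an orthogonal projection $P$ and a compact convex set $\mathcal B\subset\{w\perp\one:\|w\|_\infty\le1\}$ containing $0$ such that the following hold.
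\begin{enumerate}
\item[(i)] $\|W\|,\|Q\|\le3\sqrt n$, and for all $j$,
\[
cn^{-1/6}j^{2/3}\le\mu_j\le C(n^{-1/7}+n^{-1/6}j^{2/3}).
\]
\item[(ii)] For all $|\tau|\le1$, admissible $w$ and unit $x\perp\one$,
\[
\Bigl|q_{\tau,w}(x)-\En(x)-\tau-\sum_iw_i(Px)_i^2+\frac{(w^Tx)^2}{2\alpha}\Bigr|\le\frac{\En(x)}4+n^{-1/13}.
\]
\item[(iii)] For all unit $x$ and all $w\in\mathcal B$,
\[
|x-Px|^2\le\frac{\En(x)+1}4,\qquad \frac{(w^Tx)^2}{2\alpha}\le\frac{\En(x)}4+n^{-1/13}.
\]
\item[(iv)] For all symmetric $Y$ with $Y=PYP$ and all admissible $w$,
\[
\Bigl|\sum_iw_iY_{ii}\Bigr|\le C\|Y\|_F,\qquad \max_{w'\in\mathcal B}\sum_iw'_iY_{ii}\ge c\|Y\|_F .
\]
\end{enumerate}
\end{Lemma}

The proof is in Appendix \ref{A:random}. From now on we assume (i)--(iv).

If $X=\sum_s\pi_sx_sx_s^T$ is a convex combination with unit vectors $x_s\perp\one$, and $q$ is a quadratic form, write $q(X)=\sum_s\pi_sq(x_s)$. This depends only on $X$. The inequalities (ii) and (iii) extend to such $X$ by averaging.

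Let $w$ be admissible, let $S$ be a set of at most $10^4n^{1/7}$ indices, and put
\[
\mathcal L=\{x:\ x\perp\one,\ x\perp w,\ x_i=0\text{ for }i\in S\}.
\]
Suppose that $F\subset\mathcal L$ is a subspace of dimension $r\ge n^{1/7}$. Let $X_F$ be $1/r$ times the orthogonal projection onto $F$. Then $\|PX_FP\|_F\le r^{-1/2}\le n^{-1/14}$, so (ii) and (iv) give
\begin{equation}\label{e:avg}
|q_{\tau,w}(X_F)-\En(X_F)-\tau|\le\tfrac14\En(X_F)+Cn^{-1/14},\qquad|\tau|\le1 .
\end{equation}
In particular, let $F$ be the intersection of $\mathcal L$ with the span of the first $|S|+2+\lceil n^{1/7}\rceil$ eigenvectors of $M$. Then $\En(X_F)\le Cn^{-1/14}$ by (i). Hence there is an absolute constant $C_1>0$ such that, with $\tau_0=-C_1n^{-1/14}$,
\begin{equation}\label{e:neg}
q_{\tau,w}\text{ takes a negative value on }\mathcal L\text{ whenever }-1\le\tau\le\tau_0 .
\end{equation}

\subsection{Existence of a representation}
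Minimize $\tau$ over the pairs $(\tau,w)\in[-1,1]\times\mathcal B$ for which $q_{\tau,w}$ is p.s.d. This set is compact, and it contains $(0,0)$ by (\ref{e:q}) and (i). Let $(\tau,w)$ be a minimizer. By (\ref{e:neg}) with $S=\emptyset$, we have $\tau>\tau_0>-1$.

Let $F_0\subset\one^\perp$ be the kernel of $q_{\tau,w}$, and let $k=\dim F_0$. The numbers (\ref{e:add}) are positive, because $a_i\ge\alpha-2$ and $|W_{ij}|\le3\sqrt n$. Thus $p(\widetilde W)\le n-1-k$, and we must bound $k$ from below.

For $w'\in\mathcal B$ let $\dot q_{w'}$ be the derivative of $q_{\tau,w+s(w'-w)}$ at $s=0$. If $k=0$, or if some $\dot q_{w'}$ is positive definite on $F_0$, then $q_{\tau,w+s(w'-w)}$ is positive definite for small $s>0$, and $\tau$ can be lowered. Therefore $k\ge1$ and
\[
\max_{w'\in\mathcal B}\ \min_X\ \dot q_{w'}(X)\le0,
\]
where $X$ runs over the p.s.d.\ matrices of trace one with range in $F_0$. The function $\dot q_{w'}(X)$ is affine in each argument. By the minimax theorem, a single such $X$ satisfies $\dot q_{w'}(X)\le0$ for all $w'\in\mathcal B$.

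By (\ref{e:q}), $q_{\tau,w+s(w'-w)}(X)$ is a quadratic polynomial in $s$. Its constant term is zero, and the coefficient of $s^2$ is at most $\|w'-w\|_\infty^2/\alpha\le4/\alpha$. So $q_{\tau,w'}(X)\le4/\alpha$. Applying (ii) and (iii) at $w'$, we get
\[
\tfrac12\En(X)+\tau+\sum_iw_i'(PXP)_{ii}\le\frac4\alpha+2n^{-1/13},\qquad w'\in\mathcal B .
\]
Maximize over $w'$, using (iv) and $\tau>\tau_0$:
\[
\tfrac12\En(X)+c\|PXP\|_F\le Cn^{-1/14}.
\]
In particular $0\le\En(X)\le1$, so $\tr(PXP)\ge1/2$ by (iii). Since $PXP$ has rank at most $k$, we have $\|PXP\|_F\ge1/(2\sqrt k)$. It follows that $k\ge cn^{1/7}$.

\subsection{A bound for every representation}
Now let $a\in\mathbb R^n$ be any vector for which (\ref{e:add}) is a Euclidean distance matrix. Let $F_0$ be the kernel of $K_a$ and $k=\dim F_0$. We show that $k\le Cn^{1/7}$, and may assume $k\ge2$.

The first step is to show that $a$ is nearly constant. By (\ref{e:K}), (i) and $2|(a\circ x)^TWx|\le|a\circ x|^2+|Wx|^2$,
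\[
|a\circ x|^2-10n|x|^2\le K_a(x)+(a^Tx)^2\le3|a\circ x|^2+10n|x|^2,\qquad x\perp\one .
\]
Taking a unit $x\in F_0$ orthogonal to $a$, we see that $a_i^2\le10n$ for some $i$. Since $K_a\ge0$, the right inequality gives $(a^Tx)^2\le10\sum_i(a_i^2+n)x_i^2$ on $\one^\perp$. By duality there is a real $t$ with
\begin{equation}\label{e:dual}
\sum_i\frac{(a_i-t)^2}{a_i^2+n}\le10 .
\end{equation}
The index with $a_i^2\le10n$ shows that $|t|\le14\sqrt n$. An index with $|a_i|>28\sqrt n$ then contributes at least $1/5$ to (\ref{e:dual}), so there are at most $50$ of them. Over the other indices, $\sum(a_i-t)^2\le7850n$. Hence the set
\[
S=\{i:|a_i-t|>n^{3/7}\},
\]
which contains the exceptional indices, has at most $10^4n^{1/7}$ elements.

Let $\alpha+\tau$ be the mean of the $a_i$ with $i\notin S$. Put $w_i=a_i-\alpha-\tau$ off $S$ and $w_i=0$ on $S$. Then $w$ is admissible. On the corresponding space $\mathcal L$ we have $K_{a+s\one}=2\alpha q_{\tau+s,w}$ for every $s$. The form $K_{a+s\one}$ is p.s.d.\ for all $s\ge0$ by Section \ref{S2}, so (\ref{e:neg}) forces $\tau>\tau_0$.

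For $\sigma\ge\tau_0$ and unit $x\perp\one$, (\ref{e:K}) and (i) give
\[
2\alpha\,\frac{\partial}{\partial\sigma}q_{\sigma,w}(x)=4\sum_i(\alpha+\sigma+w_i)x_i^2-2x^TWx>0 .
\]
Therefore $q_{\tau_0,w}\le q_{\tau,w}=0$ on $F=F_0\cap\mathcal L$. Let $r=\dim F$. If $r\ge n^{1/7}$, then (\ref{e:avg}) at $\tau_0$ gives $\En(X_F)\le Cn^{-1/14}$. On the other hand, by Ky Fan's minimum principle and (i),
\[
\En(X_F)\ge\frac1r\sum_{j\le r}\mu_j\ge cn^{-1/6}r^{2/3}.
\]
So $r\le Cn^{1/7}$ in any case, and $k\le r+|S|+1\le Cn^{1/7}$. As $K_a$ has rank $n-1-k$, we have proved our second theorem.

\begin{thm}\label{T:typical}
There are absolute constants $c,C>0$ such that, if $H$ is uniformly distributed on the unit sphere of $\mathscr H_n$, then
\[
\Pr\bigl\{n-Cn^{1/7}\le p(H)\le n-cn^{1/7}\bigr\}\to1\qquad\text{as }n\to\infty .
\]
\end{thm}

\section{Examples and Applications}\label{S5}

\begin{Example}[Five points in the plane]
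Take
\[
v_1=(0,140),\quad v_2=(0,36),\quad v_3=(0,56),\quad v_4=(105,0),\quad v_5=(-105,0),
\]
and $a=(70,6,14,105,105)$. Then $|v_i-v_j|=a_i+a_j+28T_{ij}$ for $i\neq j$, so the points $v_i/28$ represent $H_0$. The circles with centers $v_i$ and radii $a_i$ belong to an Apollonian packing, and every two of them touch except the first two.
\end{Example}

\begin{Example}[Projections of univariate data]
Let $n=2k\ge74$. Put $x_i=1$ for $i\le k$ and $x_i=0$ otherwise. Obtain $z$ from $x$ by adding $t>0$ to the first two observations. If $A$ and $B$ are the distance matrices of $x$ and $z$, then $B-A+2tT$ is additive, so $\widetilde A=\widetilde B+2tH_0$. The projection of $\widetilde A$ orthogonal to $\widetilde B$, which enters the partial distance correlation given $z$, is therefore
\[
P_{z^\perp}(x)=2t(H_0-\beta\widetilde B),\qquad \beta=\widetilde B_{12}\Big/\sum_{i<j}\widetilde B_{ij}^2 .
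\]
Since $\widetilde A_{ij}=A_{ij}-k/(n-1)$ for $i\ne j$, as $t\to0$ we have
\[
\sum_{i<j}(\beta\widetilde B_{ij})^2\to\frac{\widetilde A_{12}^2}{\sum_{i<j}\widetilde A_{ij}^2}=\frac1{(n-1)(k-1)}<\frac1{50^2}.
\]
By Proposition \ref{P:lower} and Theorem \ref{T:worst}, $p(P_{z^\perp}(x))=n-3$ for small $t$. Thus the worst case occurs already when a binary variable is adjusted for a variable with three values.
\end{Example}

\begin{Example}[Dissimilarities]
In \cite{sr14}, two dissimilarities on seven maize populations are represented in $\mathbb R^5$. By Theorem \ref{T:worst} each has an exact representation in $\mathbb R^4$. The inner product statistic and its permutation distribution depend only on the $\mathcal U$-centered matrices, so they are unchanged.
\end{Example}

\section{Summary}\label{S6}

For $n\ge5$, the optimal dimension in the representation theorem for $\mathcal U$-centered matrices is $n-3$. Allowing a relative error of two percent does not lower it, and for even $n\ge74$ it is needed even for projections of univariate samples. For all but a vanishing fraction of directions in $\mathscr H_n$, the number of dimensions that can be saved is of exact order $n^{1/7}$. This second result is asymptotic, and we have not determined whether $(n-p(H))/n^{1/7}$ has a limit.

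\appendix
\section{Proofs of statements}\label{App}

\subsection{Proof of Lemma \ref{L:pairs}}\label{A:pairs}
Consider the graph whose vertices are the pairs of indices, two pairs being adjacent when they are disjoint. It is connected for $n\ge5$, because two overlapping pairs cover three indices and so have a common neighbor. We regard $\Delta$ as a function on its edges.

Some edge has $\Delta\le0$: among the three ways of splitting four indices into two pairs, take one with the largest sum $h_{ij}+h_{kl}$.

Some edge has $\Delta>0$. Otherwise the three sums would agree for every four indices. Then $a_i=(h_{ij}+h_{ik}-h_{jk})/2$ would not depend on the choice of distinct $j,k\ne i$, and $h_{ij}=a_i+a_j$. This would give $H=\widetilde H=0$.

By connectedness, some vertex $e$ meets edges of both kinds. \qed

\subsection{Proof of Proposition \ref{P:lower}}\label{A:lower}
Let $v_1,\dots,v_n$ represent $H$, and put $W=H-H_0$. The distances are
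\[
d_{ij}=T_{ij}+W_{ij}+a_i+a_j
\]
for some $a$. Each $|W_{ij}|$ is at most $0.02$. A signed sum of the entries of $W$ at three distinct pairs is at most $0.02\sqrt3<0.035$. For $j\ge3$, the inequality $d_{12}\le d_{1j}+d_{2j}$ gives $2a_j\ge0.965$. Hence $a_j\ge0.48$ and $d_{1j}\ge a_1+0.46$.

Among any three unit vectors, two have inner product at least $-1/2$. So there are distinct $j,k\in\{3,4,5\}$ with $d_{jk}^2\le d_{1j}^2+d_{1j}d_{1k}+d_{1k}^2$. For $0\le s\le t$ with $t>0$,
\[
s+t-\sqrt{s^2+st+t^2}=\frac{st}{s+t+\sqrt{s^2+st+t^2}}\ge(2-\sqrt3)s ,
\]
and the resulting inequality also holds for $s=t=0$. Therefore
\[
2a_1+0.035\ge d_{1j}+d_{1k}-d_{jk}\ge(2-\sqrt3)(a_1+0.46),
\]
which gives $a_1>0.05$.

Let $x$ be a unit vector with $x_2=0$, $x\perp\one$ and $x\perp a$. Then $T$ does not contribute to $K(x)$, and $\rho=|a\circ x|\ge0.05$. We have $\|W\|\le\|W\|_F\le0.03$, and $\|W\circ W\|\le0.0004$ by the row sum bound. By (\ref{e:K}),
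\[
K(x)\ge2\rho^2-0.06\rho-0.0002>0 .
\]
So $K$ is positive definite on a subspace of dimension at least $n-3$. \qed

\subsection{Proof of Lemma \ref{L:random}}\label{A:random}
Each of the finitely many events used below has probability tending to one, and we work on their intersection. We write $f\lesssim g$ for $f\le C(\log n)^Cg$.

\smallskip\noindent\emph{Step 1: eigenvalues.}
We use the following case of the rigidity theorem of Erd\H{o}s, Yau and Yin \cite[Theorem 2.2]{eyy}. Let a matrix in $\mathscr S_n$ have iid centered entries of variance $\sigma^2$ above the diagonal. Their law may depend on $n$, provided that the standardized entries have uniformly subexponential tails. Then, with probability tending to one and uniformly in $j$, its $j$th largest eigenvalue is
\[
\sigma\sqrt{n-1}\,\{\gamma_j+O(n^{-0.66})\}.
\]
Here $[\gamma_j,2]$ has mass $(j-1)/n$ under the semicircle law on $[-2,2]$, so $2-\gamma_j$ is of exact order $((j-1)/n)^{2/3}$.

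Apply this to $W$, $Q$ and $W+Q/(4\alpha)$, for which $\sigma^2$ is $1$, $2$ and $1+O(1/n)$. We obtain the two norm bounds and
\[
\mu_j=(1+o(1))n^{-1/7}+\sqrt n\,(2-\gamma_j).
\]
This proves (i). In particular $0\preceq M\preceq C\sqrt n\,I$.

\smallskip\noindent\emph{Step 2: comparison with a Haar basis.}
Add to $W$ an independent diagonal of iid $N(0,2)$ variables. The result $W^*$ is a matrix from the Gaussian orthogonal ensemble. Its eigenvectors $u_1,\dots,u_n$, taken with random signs and in order of decreasing eigenvalue, form a Haar orthogonal matrix $U$. Also $\|M-(\alpha I-W^*)\|\le\log n$.

Let $m=\lfloor n^{0.49}\rfloor$, let $P$ project onto the span of $u_1,\dots,u_m$, and put
\[
N=\sqrt n\sum_j(j/n)^{2/3}u_ju_j^T,\qquad \phi(x)=\sum_j\frac jn(u_j^Tx)^2=n^{-3/4}x^TN^{3/2}x .
\]
By Weyl's inequality, the eigenvalue of $(\alpha+\log n)I-W^*$ at $u_j$ is at least $\mu_j$. With $M_1=M+(\log n)I$, it follows from (i) that
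\[
c|Nx|\le|((\alpha+\log n)I-W^*)x|\le|M_1x|+|x|\log n\le2|M_1x| .
\]
Thus $N^2\preceq CM_1^2$. The powers $1/2$ and $3/4$ are operator monotone, so $N\preceq CM_1$ and
\[
N^{3/2}\preceq CM_1^{3/2}\preceq C\{n^{1/4}M+(\log n)^{3/2}I\}.
\]
For unit $x$ we conclude that
\begin{align}
|x-Px|^2&\le Cn^{-0.16}\{\En(x)+\log n\},\label{e:tail}\\
\phi(x)&\le C\{n^{-1/2}\En(x)+n^{-3/4}(\log n)^{3/2}\}.\label{e:phi}
\end{align}
The first inequality of (iii) follows from (\ref{e:tail}).

\smallskip\noindent\emph{Step 3: mass on small sets.}
For fixed unit vectors $y,z$ we have $\Pr(|y^TUz|>t)\le2e^{-nt^2/2}$. The norm of an $s\times j$ matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres, and these nets can be taken of sizes at most $9^s$ and $9^j$. There are at most $n^s$ row sets of size $s$. A union bound therefore shows that, for all $j$ and all nonempty $S$, the submatrix of $U$ with rows $S$ and columns $1,\dots,j$ has squared norm at most $C(j+|S|\log n)/n$.

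Split any vector $y$ into the $O(\log n)$ components that correspond to the blocks $2^l\le j<2^{l+1}$ of the basis $(u_j)$. Apply the submatrix bound to each component and use Cauchy--Schwarz. This gives
\[
\sum_{i\in S}y_i^2\lesssim\phi(y)+|S||y|^2/n .
\]
Integrate this inequality over the level sets of a nonnegative vector $\omega$. Since $\phi(Px)\le\phi(x)$, (\ref{e:phi}) yields, for unit $x$ and $y\in\{x,Px\}$,
\begin{equation}\label{e:unc}
\sum_i\omega_iy_i^2\lesssim\|\omega\|_\infty\{n^{-1/2}\En(x)+n^{-3/4}\}+\|\omega\|_1/n .
\end{equation}

\smallskip\noindent\emph{Step 4: proof of} (ii).
Write $\En=\En(x)$ and $w=w'+w''$, where $w'$ keeps the entries of absolute value at most $n^{1/4}$. By Cauchy--Schwarz, (\ref{e:tail}), and (\ref{e:unc}) with $\omega=w'\circ w'$,
\[
\Bigl|\sum_iw_i'\{x_i^2-(Px)_i^2\}\Bigr|\le|x-Px|\,|w'\circ(x+Px)|\lesssim n^{-0.08}(\En+1).
\]
Since $\|w''\|_1\le10^4n^{3/4}$, (\ref{e:unc}) also gives
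\[
\sum_i|w_i''|\{x_i^2+(Px)_i^2\}\lesssim n^{-1/14}\En+n^{-1/4}.
\]
Next, (\ref{e:unc}) with $\omega=b\circ b$ gives $|b\circ x|^2/\alpha\lesssim n^{-1/7}(\En+n^{-1/4})$. Because $\|Q\|\le4\alpha$ and $|Mx|^2\le C\sqrt n\,\En$,
\[
|(\alpha I-W)x|^2/\alpha\le(2|Mx|^2+2)/\alpha\le C(\En+n^{-1/2}).
\]
Hence the second line of (\ref{e:q}) has absolute value $\lesssim n^{-1/14}(\En+n^{-1/4})$. Altogether, the left side of (ii) is $\lesssim n^{-1/14}\En+n^{-0.08}$. As $0.08>1/13$, this proves (ii).

\smallskip\noindent\emph{Step 5: the upper bound in} (iv).
Let $\ell=\lfloor\eta n\rfloor$, where the small constant $\eta>0$ is chosen in Step 6. The events needed for (iv) concern only the spans of the first $m$ and the first $\ell$ vectors $u_j$. We may therefore take these to be the spans of the first $m$ columns and of all columns of an $n\times\ell$ standard Gaussian matrix. Denote its rows by $g_i$, their first $m$ coordinates by $\bar g_i$, and the submatrix of its first $m$ columns by $\Gamma$.

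The singular values of $\Gamma/\sqrt n$ lie in $[1/2,2]$, and $|\bar g_i|^2\le2m$ for all $i$. Each symmetric $Y=PYP$ can thus be written as $\Gamma Z\Gamma^T/n$ with $Z$ symmetric, and
\[
Y_{ii}=\bar g_i^TZ\bar g_i/n,\qquad \tfrac14\|Z\|_F\le\|Y\|_F\le4\|Z\|_F .
\]

The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} implies the following. Consider a sum of independent p.s.d.\ operators of norm at most $R$ on a space of dimension $d$. If its mean has norm at most $\nu$, then its norm exceeds $6\nu$ with probability at most $d\,2^{-6\nu/R}$.

Regard $\zeta_i=\bar g_i\bar g_i^T-I$ as a vector in the space of symmetric matrices, and note that $E\{\tr(\zeta_iZ)\}^2=2\|Z\|_F^2$. Apply the inequality to the operators $\zeta_i\otimes\zeta_i$, set to zero when $|\bar g_i|^2>2m$. We may take $R=9m^2$, $\nu=2n$ and $d\le m^2$. Since $n/m^2\ge n^{0.02}$, we obtain
\[
\sum_i\{\tr(\zeta_iZ)\}^2\le12n\|Z\|_F^2\qquad\text{for all symmetric }Z .
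\]
For $w\perp\one$ we have $\sum_iw_iY_{ii}=n^{-1}\sum_iw_i\tr(\zeta_iZ)$. The upper bound in (iv) now follows by Cauchy--Schwarz.

\smallskip\noindent\emph{Step 6: the set $\mathcal B$.}
We use the small-ball method of Koltchinskii and Mendelson \cite{km}. The polynomials
\[
f(g)=\bar g^TZ\bar g+\beta^Tg+t,\qquad g\in\mathbb R^\ell,
\]
form a linear space of dimension at most $2\eta n$. For the Gaussian $L^2$ norm, $\|f\|_2\ge\|Z\|_F$. Gaussian hypercontractivity gives $\|f\|_4\le3\|f\|_2$. By the Paley--Zygmund inequality, $\Pr(|f(g)|>1/2)\ge1/144$ when $\|f\|_2=1$.

The sets $\{f>1/2\}$, with $f$ in this space, form a class of VC dimension at most $2\eta n$. The expected maximal deviation between their empirical and true probabilities is thus at most $C\sqrt\eta$ \cite[Theorem 8.3.23]{versh}. By the bounded differences inequality, the maximal deviation itself is at most $C\sqrt\eta+o(1)$. Apply this to $f$ and $-f$. If $\eta$ is small enough, every $f$ with $\|f\|_2=1$ has $|f(g_i)|>1/2$ for at least $n/200$ indices. Hence
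\[
\frac1n\sum_i|f(g_i)|\ge\frac{\|Z\|_F}{400}\qquad\text{for all }Z,\beta,t .
\]
In other words, the $\ell_1$ distance from $(Y_{11},\dots,Y_{nn})$ to the span of $\one,u_1,\dots,u_\ell$ is at least $\|Y\|_F/1600$.

For a constant $\delta\in(0,1]$ let
\[
\mathcal B=\{w:\ \|w\|_\infty\le\delta,\ w\perp\one,u_1,\dots,u_\ell\}.
\]
By $\ell_1$--$\ell_\infty$ duality, the lower bound in (iv) holds with $c=\delta/1600$. Finally, for $w\in\mathcal B$ and unit $x$, (\ref{e:phi}) gives
\[
\frac{(w^Tx)^2}{2\alpha}\le\frac{\delta^2n}{2\alpha}\sum_{j>\ell}(u_j^Tx)^2\le\frac{\delta^2n\,\phi(x)}{2\alpha\eta}\le\frac{C\delta^2}\eta\{\En(x)+n^{-1/4}(\log n)^{3/2}\}.
\]
Choosing $\delta$ with $C\delta^2/\eta\le1/4$ proves the second inequality of (iii). \qed

\end{document}
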